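\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\renewcommand{\algorithmicrequire}{\textbf{Initially:}}
\renewcommand{\algorithmicensure}{\textbf{In round $t\geq1$:}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\BC}{BC}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\Anc}{Anc}
\DeclareMathOperator{\solo}{solo}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Near-Optimal Asymptotic and Approximate Consensus\\ in Normed Spaces over Non-split Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many rounds $n$ agents in a non-split dynamic network need to bring vectors of diameter $\Delta$ within distance $\varepsilon$ of each other inside their convex hull. Let $b=\log_2(\Delta/\varepsilon)$ and $\lambda=\log_2\log_2 n$. In inner product spaces, about $10.4\,b$ rounds suffice by a result of F\"ugger and Nowak, and about $3.42\,b$ by a result of Aab, Melnyk, and Schmid.
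We lower the coefficient of $b$ to $1$ and remove the need for an inner product. In every normed space, agents that have identifiers and know $n$ achieve the optimal contraction rate $1/2$ and need at most
\[
b+\lambda+\min\{b,\lambda/2\}+5
\]
rounds. For $b>1$, a lower bound for deterministic approximate consensus in the $1$-norm on $\IR^n$ matches this up to $O(\log\log\log n)$ rounds.
In inner product spaces, $b+\lambda/2+3$ rounds suffice. This is within six rounds of optimal if the dimension is at least $\log_2 n$ and $b>\lambda/2+1$.
These two upper bounds do not restrict message size or local computation. A third algorithm, with polynomially many arithmetic operations per round, needs at most $b+3\lambda+6$ rounds in every norm.
\end{abstract}

\section{Introduction}

In asymptotic consensus, each of $n$ agents starts with a vector and keeps updating an output. All outputs have to converge to one point in the convex hull of the initial vectors. In approximate consensus, each agent instead decides once, on a point of this hull, and the decisions may differ by at most $\varepsilon$. The problems go back to fault-tolerant agreement on real numbers~\cite{DLPSW86}, and their vector versions~\cite{MHVG15} arise in robot gathering and distributed optimization.

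For dynamic networks, Charron-Bost et al.~\cite{CBFN15} showed that both problems are solvable exactly if every possible communication graph has a rooted spanning tree. They reduced this case to that of \emph{non-split} graphs, in which any two agents have a common in-neighbor. For real values in non-split networks, the MidPoint algorithm halves the diameter in each round~\cite{CBFN16}. F\"ugger et al.~\cite{FNS18} proved that its contraction rate of $1/2$ is optimal for $n\geq3$.

In dimension $d$, running MidPoint on each coordinate can leave the convex hull. The Centroid algorithm stays inside it and has contraction rate $d/(d+1)$~\cite{CBFN16c}. F\"ugger and Nowak~\cite{FN18} obtained the first rate that does not depend on $d$: their MidExtremes algorithm shrinks the diameter by a factor of $\sqrt{7/8}$ per round in every inner product space.

Recently, Melnyk~\cite{Mel26} used centers of smallest enclosing balls to reach the rate $1/\sqrt2$ in fault-tolerant all-to-all communication, where the agents' local convex sets have a common point. Aab et al.~\cite{AMS26} showed that this BallMidpoint algorithm has rate at most $\sqrt{2d/(3d+1)}<\sqrt{2/3}$ in non-split networks. They also proved a lower bound of $2/3$, for $d\geq8$ and $n\geq241$, for algorithms that are memoryless, anonymous, and coordinate-free.

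These dimension-independent bounds all use the inner product. They do not cover, for example, agreement on probability distributions in total variation distance, or on functions in the supremum norm. Their round complexities are also a constant factor above the lower bound of $\log_2(\Delta/\varepsilon)$ from~\cite{FNS18}, where $\Delta$ bounds the initial diameter.

\subsection{Contribution}

Throughout, $\log$ is the binary logarithm, $n\geq4$, $0<\varepsilon\leq\Delta$, and
\[
L=\log n\,,\qquad \lambda=\log\log n\,,\qquad b=\log(\Delta/\varepsilon)\,.
\]
Our main result determines the round complexity of deterministic approximate consensus in non-split networks, in the worst case over all normed spaces. For $b>1$ it is
\begin{equation}\label{eq:main}
b+\lambda+\min\{b,\lambda/2\}
\end{equation}
up to an additive $O(\log\log\log n)$ (Theorems~\ref{thm:roots} and~\ref{thm:lower}). Up to this error, optimal convergence thus has three phases. For $\lambda$ rounds, not even one bit of precision can be guaranteed. During the next $\lambda$ rounds, each bit costs two rounds. Afterwards, each bit costs one round, as on the real line. The upper bound is achieved by an algorithm we call MidRoots. It never evaluates the norm, so one execution meets the bound in all norms at once.

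MidRoots uses a second algorithm, MidGauss, as a subroutine. In inner product spaces, the setting of~\cite{FN18,AMS26}, MidGauss needs at most $b+\lambda/2+3$ rounds (Theorem~\ref{thm:gauss}). This is within six rounds of optimal if the dimension is at least $L$ and $b>\lambda/2+1$. In this range, the absence of an inner product thus costs $(1+o(1))\log\log n$ rounds in the worst case.

We do not claim that either algorithm is computationally efficient. A third one, MidScores, is efficient and needs at most $b+3\lambda+6$ rounds in every normed space (Theorem~\ref{thm:scores}). Table~\ref{tab:sum} compares the algorithms.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & space & contraction rate & rounds & message\\
\hline
MidExtremes \cite{FN18} & inner product & $\sqrt{7/8}$ & $10.4\,b+1$ & one vector\\
BallMidpoint \cite{AMS26} & inner product & $\sqrt{2/3}$ & $3.42\,b+O(1)$ & one vector\\
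\hline
MidGauss & inner product & $1/2$ & $b+\lambda/2+3$ & unrestricted\\
MidRoots & normed & $1/2$ & $b+\lambda+\min\{b,\lambda/2\}+5$ & unrestricted\\
MidScores & normed & $1/2$ & $b+3\lambda+6$ & $n$ vectors, $n$ scalars\\
\hline
\end{tabular}
\caption{Dimension-independent upper bounds in non-split networks. The last three rows are proved here. MidRoots and MidScores use identifiers and the value of $n$.}
\label{tab:sum}
\end{table}

Unlike MidExtremes and BallMidpoint, our algorithms store and send more than their current output, and we bound the diameter after $t$ rounds rather than its decrease in each single round. In inner product spaces, the earlier bounds remain better when $b$ is a sufficiently small fraction of $\lambda$. Our lower bounds show that a term of order $\lambda$ cannot be avoided if one wants either general norms or the coefficient $1$ for $b$ in all dimensions.

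\section{Model and Problem}

Let $V$ be a real normed space of finite or infinite dimension, and write $[n]=\{1,\dots,n\}$. For $x\in V^n$ let $\Delta(x)=\max_{i,j}\lVert x_i-x_j\rVert$. The model and the metrics are those of~\cite{FN18}.

\subsection{Dynamic Network Model}

The agents $1,\dots,n$ run a deterministic algorithm in rounds $t=1,2,\dots$ and compute with exact real numbers. In round $t$, each agent broadcasts a message. Agent $i$ receives the messages of its in-neighbors $\In_i(t)$ in a directed \emph{communication graph} $G_t$, which has all self-loops, and updates its state. The \emph{configuration} $C_t$ is the tuple of states at time $t$, that is, after round $t$. We let each state include the round number and the agent's initial value.

A \emph{network model} is a set of graphs from which each $G_t$ is chosen arbitrarily. It is \emph{non-split} if, in each of its graphs, any two agents have a common in-neighbor. The set of agents that $i$ has heard of by time $t$ is defined by $K_i(0)=\{i\}$ and $K_i(t)=\bigcup_{j\in\In_i(t)}K_j(t-1)$.

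\subsection{Problem Formulation}

Agent $i$ has an initial value $v_i\in V$ and outputs $y_i(t)\in V$ at time $t$, with $y_i(0)=v_i$. We assume $\Delta(v)\leq\Delta$. An algorithm solves \emph{asymptotic consensus} if, in every execution, all sequences $y_i(t)$ converge to the same point of $\conv\{v_1,\dots,v_n\}$.

For \emph{approximate consensus}, the agents are given $\varepsilon$ and $\Delta$, and every execution has to satisfy:
\begin{itemize}
\item \emph{Termination.} Every agent makes one irrevocable decision.
\item \emph{$\varepsilon$-Agreement.} Any two decisions have distance at most $\varepsilon$.
\item \emph{Validity.} All decisions lie in $\conv\{v_1,\dots,v_n\}$.
\end{itemize}

\subsection{Performance Metrics}\label{sec:metrics}

Let $Y^*(C)$ be the set of limits of the executions that contain configuration $C$. The \emph{contraction rate}~\cite{FNS18} of an algorithm is the supremum of $\limsup_t(\diam Y^*(C_t))^{1/t}$ over its executions. Its \emph{convergence time} is the first time from which on $\Delta(y(t))\leq\varepsilon$ in all executions. The \emph{decision time} of an approximate consensus algorithm is the first time by which all agents have decided in all executions.

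All outputs of our algorithms lie in the convex hull of the initial values. Deciding on the current output therefore turns each bound on the convergence time into the same bound on the decision time. For each algorithm we will also find $c$ and $t_*$, depending only on $n$, such that
\begin{equation}\label{eq:cauchy}
\lVert y_i(t)-y_j(\tau)\rVert\leq c\,2^{-t}\Delta\qquad\text{for all $i,j$ and all $\tau\geq t\geq t_*$.}
\end{equation}
Since the hull is compact, the outputs then converge to a common point of it. Moreover, $Y^*(C_t)$ lies in the ball of radius $c\,2^{-t}\Delta$ around $y_1(t)$. So the algorithm solves asymptotic consensus with contraction rate at most $1/2$.

\section{Algorithms}

All three algorithms apply MidPoint to auxiliary real numbers and derive their outputs from the results. In MidPoint, an agent replaces its number by the mean of the smallest and the largest number it receives.

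\subsection{Inner Product Spaces}

MidGauss, shown in Algorithm~\ref{alg:gauss}, runs MidPoint on the projections $\langle g,v_i\rangle$ for all directions $g$ simultaneously. Agent $i$ thus holds a function $h_i\colon V\to\IR$, which is represented by a finite expression in the initial values that $i$ has heard of. A Gaussian average turns this function back into a vector. The algorithm needs no coordinates, no identifiers, and no knowledge of $n$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE
\STATE $h_i\gets\langle\,\cdot\,,v_i\rangle$
\ENSURE
\STATE broadcast $h_i$
\STATE $h_i\gets\frac12\big(\min_{j\in\In_i(t)}h_j+\max_{j\in\In_i(t)}h_j\big)$, pointwise
\STATE $y_i\gets\E[h_i(g)\,g]$, for $g$ standard Gaussian in the span of the initial values occurring in $h_i$
\end{algorithmic}
\caption{MidGauss for agent $i$}\label{alg:gauss}
\end{algorithm}

After one round, $y_i$ is the Steiner point of the convex hull of the received values. The Steiner point is a classical Lipschitz selection~\cite{PY89}, and Sellke~\cite{Sel20} extended it from sets to functions in online optimization. The factor $\sqrt{\ln n}$ below parallels the one in the Lipschitz extension theorem of Johnson and Lindenstrauss~\cite{JL84}, which also handles random projections as scalars.

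\begin{thm}\label{thm:gauss}
In every non-split network model and every inner product space, MidGauss solves asymptotic consensus with contraction rate at most $1/2$. For all $t\geq0$, it satisfies $y_i(t)\in\conv\{v_k: k\in K_i(t)\}$ and
\[
\Delta\big(y(t)\big)\leq\frac{\sqrt{8\ln n}}{2^t}\,\Delta\,.
\]
Its convergence time is at most $b+\lambda/2+3$.
\end{thm}

\subsection{Normed Spaces}

From now on, the agents know their identifiers and $n$. They relay all pairs $(k,v_k)$ they learn. Agent $i$ outputs $\sum_k w_i(k)v_k$ for a probability vector $w_i$ that is supported on $K_i(t)$ and depends only on the communication graphs. We measure the similarity of probability vectors by the Bhattacharyya coefficient
\[
\BC(p,p')=\sum_k\sqrt{p(k)p'(k)}=\big\langle\sqrt p,\sqrt{p'}\big\rangle\,.
\]

The \emph{view} of agent $i$ is defined by $\omega_i(0)=i$ and $\omega_i(t)=\big(i,\{\omega_j(t-1):j\in\In_i(t)\}\big)$. Views contain no initial values. A view $\omega=\omega_i(t)$ determines the set $K(\omega)=K_i(t)$. Let $\Gamma_t$ be the finite graph whose vertices are the views at time $t$ under all sequences of non-split graphs. Two views are adjacent if they occur under a common sequence; in particular, each vertex has a loop. This is the graph underlying the usual protocol complex~\cite{HKR13}.

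For $t\geq1$, fix probability vectors $p_\omega$ supported on $K(\omega)$, one for each vertex of $\Gamma_t$, that maximize the minimum of $\BC(p_\omega,p_{\omega'})$ over all adjacent pairs. They solve a finite convex program that depends only on $n$ and $t$, so all agents can use the same solution.

MidRoots, shown in Algorithm~\ref{alg:roots}, first uses these vectors as its weights. At time
\[
t_0=\lceil\log(L+1)\rceil\,,\qquad\text{for which}\qquad L+1\leq2^{t_0}\leq3L\,,
\]
it also starts MidGauss on their square roots, in the Euclidean space $\IR^n$. It later switches to the weights obtained from the MidGauss outputs by the map $\sq(z)(k)=z(k)^2/\lVert z\rVert_2^2$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE
\STATE $\omega_i\gets i$; the only known pair is $(i,v_i)$
\ENSURE
\STATE broadcast $\omega_i$ and the known pairs $(k,v_k)$, and update both
\STATE if $t=t_0$: initialize MidGauss with the value $u_i=\sqrt{p_{\omega_i}}\in\IR^n$
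\STATE if $t>t_0$: execute one round of MidGauss within the same round, with output $z_i$
\STATE $w_i\gets p_{\omega_i}$ if $2^t\leq64L^2$, and $w_i\gets\sq(z_i)$ otherwise
\STATE $y_i\gets\sum_k w_i(k)\,v_k$
\end{algorithmic}
\caption{MidRoots for agent $i$}\label{alg:roots}
\end{algorithm}

\begin{thm}\label{thm:roots}
In every non-split network model and every normed space, with identifiers and known $n$, MidRoots solves asymptotic consensus with contraction rate at most $1/2$. For all $t\geq0$,
\[
\Delta\big(y(t)\big)\leq\min\left\{2\sqrt{\frac{L}{2^t}}\,,\ \frac{16L^{3/2}}{2^t}\right\}\Delta\,.
\]
Its convergence time is at most $b+\lambda+\min\{b,\lambda/2\}+5$.
\end{thm}

MidScores, shown in Algorithm~\ref{alg:scores}, avoids both the convex program and the Gaussian integral. It keeps one score per agent and takes its weights proportional to a high power of the scores.

\begin{algorithm}[ht]
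\begin{algorithmic}[1]
\REQUIRE
\STATE $x_i\gets$ the $i$th unit vector of $\IR^n$; $\kappa\gets\lceil L\rceil$; the only known pair is $(i,v_i)$
\ENSURE
\STATE broadcast $x_i$ and the known pairs $(k,v_k)$, and store the new pairs
\STATE $x_i\gets\frac12\big(\min_{j\in\In_i(t)}x_j+\max_{j\in\In_i(t)}x_j\big)$, componentwise
\STATE $y_i\gets\sum_k x_i(k)^\kappa v_k\big/\sum_k x_i(k)^\kappa$
\end{algorithmic}
\caption{MidScores for agent $i$}\label{alg:scores}
\end{algorithm}

\begin{thm}\label{thm:scores}
In every non-split network model and every normed space, with identifiers and known $n$, MidScores solves asymptotic consensus with contraction rate at most $1/2$. It satisfies $\Delta(y(t))\leq27L^3\,2^{-t}\Delta$ for all $t\geq0$, and its convergence time is at most $b+3\lambda+6$. For $V=\IR^d$, it uses $O(n^2+nd)$ arithmetic operations per agent and round.
\end{thm}

\subsection{Optimality}

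The following bounds hold even with identifiers, known $n$, and unlimited memory, messages, and computation.

\begin{thm}\label{thm:lower}
Let $T$ be the decision time of a deterministic approximate consensus algorithm in the network model of all non-split graphs on $n\geq4$ agents.
\begin{enumerate}
\item[(a)] If $V$ is an inner product space of dimension at least $L$ and $b>\lambda/2+1$, then $T\geq b+\lambda/2-5/2$.
\item[(b)] If $V=(\IR^n,\lVert\cdot\rVert_1)$ and $b>1$, then $T\geq b+\lambda-3$.
\item[(c)] Under the assumptions of (b), also $T\geq b+\lambda+\min\{b,\lambda/2\}-C\log(2\lambda)$, for an absolute constant $C$.
\end{enumerate}
\end{thm}

In particular, for each fixed ratio $\varepsilon/\Delta<1/2$, the optimal decision time in $(\IR^n,\lVert\cdot\rVert_1)$ is $\log\log n+O(1)$.

\section{Performance Bounds}

We use two elementary facts. First, if MidPoint runs in a non-split network on real numbers from an interval of length $R$, then its values satisfy~\cite{CBFN16}
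\begin{equation}\label{eq:mid}
|x_i(t)-x_j(\tau)|\leq2^{-t}R\qquad\text{for all $i,j$ and all $\tau\geq t$.}
\end{equation}
Indeed, if the current values lie in $[\alpha,\beta]$, then so do all later ones, and two agents that both receive $c$ move into $[(\alpha+c)/2,(c+\beta)/2]$.

Second, any two probability vectors $p,p'$ on $[n]$ satisfy
\begin{equation}\label{eq:tv}
\Big\lVert\sum_k p(k)v_k-\sum_k p'(k)v_k\Big\rVert\leq\tfrac12\lVert p-p'\rVert_1\,\Delta\,.
\end{equation}
This is because the positive and the negative part of $p-p'$ both have mass $\frac12\lVert p-p'\rVert_1$, and the convex hull of the $v_k$ has diameter at most $\Delta$.

\subsection{Bounds for MidGauss}

The output of MidGauss is an average of values of $h_i$, which gives agreement. It is also the average gradient of $h_i$, which gives validity.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $W$ be the span of $v_1,\dots,v_n$, let $g$ be standard Gaussian in $W$, and let $h_i^t$ be the function of agent $i$ at time $t$. Then $h_i^t(g)$ depends only on the projection of $g$ onto the span of $\{v_k:k\in K_i(t)\}$. The orthogonal component of $g$ is independent of this projection and has mean zero. Hence $y_i(t)=\E[h_i^t(g)\,g]$, with the same $g$ for all agents and times.

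By induction on $t$, the function $h_i^t$ is Lipschitz, and there is a finite set $Z\subseteq\conv\{v_k:k\in K_i(t)\}$ such that $h_i^t(x)\in\{\langle x,z\rangle:z\in Z\}$ for all $x\in W$. Outside the hyperplanes $\langle x,z-z'\rangle=0$ with distinct $z,z'\in Z$, continuity forces $h_i^t$ to be locally linear with gradient in $Z$. Gaussian integration by parts gives
\[
y_i(t)=\E\big[\nabla h_i^t(g)\big]\in\conv\{v_k:k\in K_i(t)\}\,.
\]

Now let $R(g)=\max_{k<l}|\langle g,v_k-v_l\rangle|$. A centered Gaussian $\xi$ of variance at most $\Delta^2$ has $\E\exp(\xi^2/(4\Delta^2))\leq\sqrt2$. By Jensen's inequality,
\[
\exp\frac{\E R(g)^2}{4\Delta^2}\leq\E\exp\frac{R(g)^2}{4\Delta^2}\leq\sqrt2\binom n2\leq n^2\,,
\]
so $\E R(g)^2\leq8\Delta^2\ln n$. For each unit vector $e\in W$ and all $\tau\geq t$, \eqref{eq:mid} and the Cauchy--Schwarz inequality yield
\[
\langle e,y_i(t)-y_j(\tau)\rangle=\E\big[(h_i^t(g)-h_j^\tau(g))\langle e,g\rangle\big]\leq2^{-t}\sqrt{\E R(g)^2}\,.
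\]
Therefore
\begin{equation}\label{eq:gauss}
\lVert y_i(t)-y_j(\tau)\rVert\leq\sqrt{8\ln n}\;2^{-t}\Delta\,,
\end{equation}
which is~\eqref{eq:cauchy}. The right-hand side is at most $\varepsilon$ for $t\geq\lceil b+\lambda/2+2\rceil$.
\end{proof}

\subsection{Bounds for MidRoots}

The main task is to show that adjacent views have similar vectors $p_\omega$. It is known that any $2^t$ agents have heard of a common agent after $t$ non-split rounds~\cite{CS09,FNW20}. We need this for views that may come from different executions.

\begin{lem}\label{lem:walk}
If $\omega_1,\dots,\omega_{2^t}$ is a walk in $\Gamma_t$, then $K(\omega_1)\cap\dots\cap K(\omega_{2^t})\neq\emptyset$.
\end{lem}
\begin{proof}
The case $t=0$ is trivial. Let $t\geq1$. Since $\omega_{2l-1}$ and $\omega_{2l}$ occur under a common sequence of non-split graphs, both contain some view $\omega'_l$ of time $t-1$. Thus $K(\omega'_l)\subseteq K(\omega_{2l-1})\cap K(\omega_{2l})$. A sequence that produces $\omega_{2l}$ and $\omega_{2l+1}$ also produces $\omega'_l$ and $\omega'_{l+1}$. So $\omega'_1,\dots,\omega'_{2^{t-1}}$ is a walk in $\Gamma_{t-1}$, and the claim follows by induction.
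\end{proof}

The next lemma turns this property into weights. A label common to a long random walk carries at most $\ln n$ nats of information, so it says little about a typical step. Bounding distances between distributions by entropy increments along a random walk is a known technique; see, e.g.,~\cite{BDKY15}. We combine it with the minimax theorem to get a bound on every edge.

\begin{lem}\label{lem:select}
Let $\Gamma$ be a finite undirected graph with a loop at every vertex, and let $N\geq2$. Suppose that each vertex $x$ has a set $K(x)\subseteq[n]$, and that the sets along any walk with $N$ vertices have a common element. Then there are probability vectors $p_x$ supported on $K(x)$ such that
\[
\BC(p_x,p_{x'})\geq n^{-1/(N-1)}\qquad\text{for all adjacent $x,x'$.}
\]
\end{lem}
\begin{proof}
For a distribution $\pi$ on ordered adjacent pairs, let $F(p,\pi)=\sum\pi(x,x')\BC(p_x,p_{x'})$. This function is continuous, concave in $p$, and linear in $\pi$, and both arguments range over compact convex sets. By the minimax theorem, it suffices to find for each $\pi$ some $p$ with $F(p,\pi)\geq n^{-1/(N-1)}$. Symmetrizing $\pi$ does not change $F$, so let $\pi$ be symmetric.

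Let $X_1,\dots,X_N$ be the stationary Markov chain in which each pair $(X_l,X_{l+1})$ has law $\pi$. Let $Z$ be the least element of $\bigcap_lK(X_l)$. We write $H$ for entropy and $I$ for mutual information, both in nats. By the Markov property, and since conditioning does not increase entropy,
\[
I(Z;X_{l+1}\mid X_1,\dots,X_l)=H(X_{l+1}\mid X_l)-H(X_{l+1}\mid X_1,\dots,X_l,Z)\geq I(Z;X_{l+1}\mid X_l)\,.
\]
The chain rule thus gives $\sum_{l<N}I(Z;X_{l+1}\mid X_l)\leq H(Z)\leq\ln n$. The same argument applies to the reversed chain. Hence, for some $l$, the pair $(X,X')=(X_l,X_{l+1})$ satisfies
\begin{equation}\label{eq:info}
I(Z;X'\mid X)+I(Z;X\mid X')\leq\frac{2\ln n}{N-1}\,.
\end{equation}

Let $a_x$, $a'_{x'}$, and $c_{xx'}$ be the laws of $Z$ given $X=x$, given $X'=x'$, and given both. By Jensen's inequality, the left-hand side of~\eqref{eq:info} is
\[
-2\,\E\ln\frac{\sqrt{a_X(Z)\,a'_{X'}(Z)}}{c_{XX'}(Z)}\ \geq\ -2\ln\E\BC(a_X,a'_{X'})\,.
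\]
So $\E\BC(a_X,a'_{X'})\geq n^{-1/(N-1)}$.

For vertices of positive probability set $p_x=(a_x+a'_x)/2$, which is supported on $K(x)$. For the others choose any probability vector on $K(x)$. Joint concavity of $\BC$ and symmetry of $\pi$ give
\[
F(p,\pi)\geq\tfrac12\E\BC(a_X,a'_{X'})+\tfrac12\E\BC(a'_X,a_{X'})=\E\BC(a_X,a'_{X'})\,.\qedhere
\]
\end{proof}

To return from square roots to probability vectors, we use a standard estimate.

\begin{lem}\label{lem:sq}
If nonzero vectors $z,z'\in\IR^n$ form the angle $\theta$, then
\[
\tfrac12\lVert\sq(z)-\sq(z')\rVert_1\leq\sin\theta\leq\lVert z-z'\rVert_2/\lVert z\rVert_2\,.
\]
\end{lem}
\begin{proof}
For the corresponding unit vectors $u,u'$, the Cauchy--Schwarz inequality gives $\sum_k|u(k)^2-u'(k)^2|\leq\lVert u-u'\rVert_2\lVert u+u'\rVert_2=2\sin\theta$. The second inequality holds because $\lVert z\rVert_2\sin\theta$ is the distance from $z$ to the line spanned by $z'$.
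\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:roots}]
The first term attains the minimum exactly if $2^t\leq64L^2$. The bound is trivial for $t=0$. For $t\geq1$, Lemmas~\ref{lem:walk} and~\ref{lem:select} give
\begin{equation}\label{eq:bc}
\BC\big(p_{\omega_i(t)},p_{\omega_j(t)}\big)\geq n^{-1/(2^t-1)}\qquad\text{for all $i,j$.}
\end{equation}
If $2^t\leq64L^2$, then Lemma~\ref{lem:sq}, applied to the square roots of these vectors, shows that
\[
\tfrac12\lVert w_i(t)-w_j(t)\rVert_1\leq\sqrt{1-n^{-2/(2^t-1)}}\leq\sqrt{\frac{2\ln n}{2^t-1}}\leq2\sqrt{\frac L{2^t}}\,.
\]
With~\eqref{eq:tv}, this is the claimed bound.

Now let $2^t>64L^2$, so that $t>t_0$. Since $2^{t_0}-1\geq L$, inequality~\eqref{eq:bc} gives $\langle u_i,u_j\rangle\geq1/2$ for all $i,j$. So the unit vectors $u_i$ have diameter at most $1$, and every $z$ in their convex hull has $\lVert z\rVert_2^2\geq1/2$.

By Theorem~\ref{thm:gauss}, $z_i(t)$ is a convex combination of the $u_j$ that have reached agent $i$ since time $t_0$. Each of these is supported on $K_j(t_0)\subseteq K_i(t)$. Thus $w_i(t)$ is well defined, and $i$ knows all initial values it needs for its output. For $\tau\geq t$, Lemma~\ref{lem:sq} and~\eqref{eq:gauss} give
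\[
\tfrac12\lVert w_i(t)-w_j(\tau)\rVert_1\leq\sqrt2\,\lVert z_i(t)-z_j(\tau)\rVert_2\leq4\sqrt{\ln n}\;2^{t_0-t}\leq16L^{3/2}\,2^{-t}\,.
\]
With~\eqref{eq:tv}, this proves the claimed bound and~\eqref{eq:cauchy}. Finally, the bound is at most $\varepsilon$ once $t\geq\min\{2b+\lambda+2,\ b+\frac32\lambda+4\}$.
\end{proof}

\subsection{Bounds for MidScores}

The weights of MidScores are stable as soon as one score is bounded away from zero at all agents. This follows from the $O(\log\log n)$ broadcast bound of F\"ugger, Nowak, and Winkler~\cite{FNW20}. We repeat their argument to obtain explicit constants.

\begin{lem}\label{lem:broadcast}
In every execution in a non-split network model, $\bigcap_iK_i(2t_0)\neq\emptyset$.
\end{lem}
\begin{proof}
Let $N=2^{t_0}\geq L+1$. Say that $j$ \emph{reaches} $i$ if a chain of messages leads from $j$ to $i$ in rounds $t_0+1,\dots,2t_0$. By Lemma~\ref{lem:walk} applied to these rounds, every $N$-tuple of agents is reached by a common agent. So if agent $j$ reaches $m_j$ members of a set $U$, then $\sum_jm_j^N\geq|U|^N$, and some $m_j$ is at least $n^{-1/N}|U|\geq|U|/2$. Since $n2^{-N}<1$, a greedy choice yields at most $N$ agents that together reach everyone. By Lemma~\ref{lem:walk}, these have heard of a common agent at time $t_0$.
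\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scores}]
By induction, the $k$th score of agent $i$ at time $t$ is zero if $k\notin K_i(t)$ and at least $2^{-t}$ otherwise. So the outputs are well defined. By Lemma~\ref{lem:broadcast}, there is an index whose score at time $2t_0$ is at least $\delta=2^{-2t_0}\geq1/(9L^2)$ at all agents. MidPoint preserves this property.

Let $\tau\geq t\geq2t_0$, and move $x$ at constant speed from $x_i(t)$ to $x_j(\tau)$ in unit time. Then $\lVert\dot x\rVert_\infty\leq2^{-t}$ by~\eqref{eq:mid}, and $S=\sum_kx(k)^\kappa\geq\delta^\kappa$ throughout. For $w(k)=x(k)^\kappa/S$, the quotient rule and H\"older's inequality give
\[
\tfrac12\lVert\dot w\rVert_1\leq\kappa\,2^{-t}\,\frac{\sum_kx(k)^{\kappa-1}}S\leq\kappa\,2^{-t}\Big(\frac nS\Big)^{1/\kappa}\leq\frac{2\kappa}\delta\,2^{-t}\leq27L^3\,2^{-t}\,,
\]
where we used $L\leq\kappa\leq3L/2$. Integrating and applying~\eqref{eq:tv} proves~\eqref{eq:cauchy} and the diameter bound for $t\geq2t_0$. For $t<2t_0$, that bound exceeds $\Delta$ and holds trivially. It is at most $\varepsilon$ once $t\geq b+3\lambda+5$. The scores and their powers take $O(n^2)$ operations per round, and the output takes $O(nd)$.
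\end{proof}

\subsection{Lower Bounds}

We first reduce lower bounds to a combinatorial structure that describes many executions at once. A simple instance gives parts (a) and (b) of Theorem~\ref{thm:lower}. For part (c), we put a second structure on top of it.

\subsubsection{Towers}

A \emph{tower} of height $s$ consists of disjoint nonempty finite \emph{levels} $A_0,\dots,A_s$, each with a reflexive and symmetric adjacency relation, and of a set of \emph{parents} $P(x)\subseteq A_{j-1}$ for each $x\in A_j$ with $j\geq1$. For adjacent $x,x'\in A_j$ with $j\geq1$, we require that
\begin{equation}\label{eq:tower}
P(x)\cap P(x')\neq\emptyset\qquad\text{and}\qquad P(x)\cup P(x')\text{ is a clique.}
\end{equation}
The \emph{size} of the tower is $\sum_j|A_j|$. We write $\Anc(x)$ for the set of elements of $A_0$ obtained from $x$ by passing to a parent zero or more times.

\begin{lem}\label{lem:tower}
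Consider a tower of height $s$ and size at most $n$, a map $\varphi\colon A_0\to V$ whose image has diameter at most $\Delta$, and a number $\gamma>2^{-b}$. Suppose that, for every choice of points $f(x)\in\conv\varphi(\Anc(x))$ for $x\in A_s$, some adjacent $x,x'\in A_s$ have $\lVert f(x)-f(x')\rVert\geq\gamma\Delta$. Then the decision time in Theorem~\ref{thm:lower} satisfies $T\geq s+b+\log\gamma$.
\end{lem}
\begin{proof}
Assume that $T$ is finite. We begin with the deaf-agent argument of~\cite{FNS18}. Let $F_i$ be the non-split graph in which $i$ hears only itself and all other agents hear everyone. For a configuration $C$ reachable at time $t$, let $\solo_i(C)$ be the decision of $i$ if all later graphs are $F_i$. It depends only on the state of $i$ in $C$. We claim that
\begin{equation}\label{eq:solo}
\lVert\solo_i(C)-\solo_j(C)\rVert\leq2^{\max\{T-t,0\}}\varepsilon\,.
\end{equation}
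For $t\geq T$, this is $\varepsilon$-Agreement. For $t<T$, let $C'$ and $C''$ be the successors of $C$ under $F_i$ and $F_j$, and pick $k\notin\{i,j\}$. Then $\solo_i(C)=\solo_i(C')$, $\solo_k(C')=\solo_k(C'')$, and $\solo_j(C'')=\solo_j(C)$. The triangle inequality and downward induction on $t$ prove~\eqref{eq:solo}.

Next, identify the elements of the tower with distinct agents, and fix one parent $\rho(x)$ of each $x\notin A_0$. Agent $x\in A_j$ has the \emph{role} $\rho^{j-t}(x)\in A_t$ at each time $t\leq j$, and no role afterwards. Its initial value is the image under $\varphi$ of its role at time $0$. The remaining agents have no roles and get some fixed initial value in $\varphi(A_0)$.

For a clique $Q\subseteq A_s$, set $Q_s=Q$ and $Q_{t-1}=\bigcup_{z\in Q_t}P(z)$. By~\eqref{eq:tower}, every $Q_t$ is a clique. Define the graph of round $t\leq s$ as follows. An agent whose role at time $t$ is some $z\in Q_t$ hears itself and the agents in $P(z)$. Every other agent hears everyone. By~\eqref{eq:tower}, this graph is non-split.

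If agent $i$ has the role $z\in Q_t$ at time $t\geq1$, then all its in-neighbors, including itself, have roles in $P(z)\subseteq Q_{t-1}$ at time $t-1$. Induction on $t$ therefore shows two things. The state of $i$ at time $t$ is the same for all cliques $Q$ with $z\in Q_t$, and the agents in $K_i(t)$ have initial values in $\varphi(\Anc(z))$.

For $x\in A_s$ we can thus define $f(x)=\solo_x(C)$, where $C$ is the configuration at time $s$ for any clique containing $x$. This decision does not change if all agents outside $K_x(s)$ are given the initial value of $x$. Validity hence implies $f(x)\in\conv\varphi(\Anc(x))$. Take $x,x'$ as in the hypothesis and apply~\eqref{eq:solo} to the configuration for $Q=\{x,x'\}$. This gives $\gamma\Delta\leq2^{\max\{T-s,0\}}\varepsilon$. Since $\gamma\Delta>\varepsilon$, we conclude that $T-s\geq b+\log\gamma$.
\end{proof}

For a power of two $r$ and $m\geq r$, the \emph{subset tower} has height $\log r$. Its level $j$ consists of the subsets of $[m]$ of size $r/2^j$, all mutually adjacent. The parents of a set are its supersets on the level below, so~\eqref{eq:tower} holds. Agents indexed by pairs serve as common in-neighbors in a similar way in the one-round construction of~\cite{AMS26}.

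\begin{proof}[Proof of Theorem~\ref{thm:lower}, parts (a) and (b)]
Let $r$ be the power of two with $L/4<r\leq L/2$, and let $m=2r$. The subset tower has size at most $2^m\leq n$. Any choice $f$ as in Lemma~\ref{lem:tower} has the form $f(\{a\})=\sum_Bp_a(B)\varphi(B)$, where $p_a$ is a distribution on the $r$-sets $B$ that contain $a$. Since $|B|=m/2$, there is an $a\in[m]$ for which the event $a\in B$ has probability at most $1/2$ under $p_1$. Under $p_a$, it has probability $1$.

For (a), identify a subspace of $V$ with the Euclidean space $\IR^m$, and let $\varphi(B)$ be $\Delta/\sqrt m$ times the indicator vector of $B$. The $a$th coordinates of $f(\{1\})$ and $f(\{a\})$ differ by at least $\Delta/(2\sqrt m)$. Lemma~\ref{lem:tower} applies with $\gamma=1/(2\sqrt m)\geq1/(2\sqrt L)>2^{-b}$. It gives $T\geq b+\frac12\log r-\frac32\geq b+\frac\lambda2-\frac52$.

For (b), let the $\varphi(B)$ be distinct standard basis vectors multiplied by $\Delta/2$. Then $\lVert f(\{1\})-f(\{a\})\rVert_1=\frac\Delta2\lVert p_1-p_a\rVert_1\geq\Delta/2$. Lemma~\ref{lem:tower} with $\gamma=1/2$ gives $T\geq\log r+b-1\geq b+\lambda-3$.
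\end{proof}

\subsubsection{The Middle Phase}

To force two rounds per bit, we need a graph with expansion about $1/\sqrt N$ whose connected sets of $N$ vertices are covered by a few small regions. We obtain it by sampling short steps on a high-dimensional torus. With all steps available, repeating one step crosses the torus quickly, which proves expansion. Sampling keeps the expansion, but forces every small connected set to spread as slowly as a random walk in some block of coordinates. Repeating a step to bound a boundary appears in~\cite{KO12}, and sampling edges while preserving cuts in~\cite{BK96}.

Below, connected sets are nonempty, and connectivity ignores the directions of arcs.

\begin{lem}\label{lem:graph}
Let $\ell$ be a sufficiently large integer, let $N$ be an integer with $1\leq N\leq2^\ell/\ell^3$, and let $m=N4^\ell$. There are a finite directed multigraph with vertex set $X$ and all out-degrees equal to $D=4^\ell$, and sets $R_1,\dots,R_m\subseteq X$ of size at most $2^{-\ell}|X|$, such that:
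\begin{enumerate}
\item[(i)] at least $D|S|/(2^8\ell\sqrt N)$ arcs leave each set $S\subseteq X$ with $|S|\leq|X|/2$;
\item[(ii)] there are at most $2^{4\ell^2N}$ connected sets with at most $N$ vertices;
\item[(iii)] each of these connected sets is contained in some $R_a$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $q$ be the least odd integer with $q\geq32\ell\sqrt N$, and set
\[
X=(\mathbb Z/q^2\mathbb Z)^{\ell N}\,,\qquad\Sigma=\{-\tfrac{q-1}2,\dots,\tfrac{q-1}2\}^{\ell N}\,,\qquad M=|X|\,.
\]
For large $\ell$, we have
\begin{equation}\label{eq:par}
q+1\leq35\ell\sqrt N\leq2^\ell\,,\qquad M\leq2^{2\ell^2N}\,,\qquad\ln(10M)\leq2^\ell/16\,.
\end{equation}
For each \emph{slot} $(x,i)\in X\times[D]$, choose a step $\sigma\in\Sigma$ independently and uniformly, and add an arc from $x$ to $x+\sigma$.

For $c\in\{0,1,2,3\}$, let $J_c$ be the set of residues within cyclic distance $3q^2/16$ of the real point $cq^2/4$. Then $|J_c|\leq q^2/2$, and every cyclic interval of radius $q^2/16$ is contained in some $J_c$. Split the coordinates into $N$ blocks of size $\ell$. A region $R_a$ is obtained by choosing a block and restricting each of its coordinates to one of the sets $J_c$. This gives $m$ regions, each of size at most $2^{-\ell}M$.

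\emph{Property (i).} Let $x\in X$ and $\sigma,\sigma'\in\Sigma$ be independent and uniform. Then $q\sigma+\sigma'$ is uniform in $X$. So the path
\[
x,\ x+\sigma,\ \dots,\ x+q\sigma,\ x+q\sigma+\sigma'
\]
has independent uniform endpoints, and each of its $q+1$ steps is distributed as $(x,x+\sigma)$. For $|S|\leq M/2$, a union bound gives
\[
(q+1)\Pr[x\in S,\ x+\sigma\notin S]\geq\frac{|S|}M\Big(1-\frac{|S|}M\Big)\geq\frac{|S|}{2M}\,.
\]
The number of arcs leaving $S$ is thus a sum of independent indicators with mean $\mu\geq D|S|/(2(q+1))$. By the Chernoff bound and~\eqref{eq:par}, it is below $\mu/2$ with probability at most $e^{-\mu/8}\leq(10M)^{-|S|}$. There are at most $M^j$ sets of size $j$, and $4(q+1)\leq2^8\ell\sqrt N$. So (i) fails with probability at most $\sum_{j\geq1}10^{-j}=1/9$.

\emph{Property (ii).} A connected set with $j\leq N$ vertices can be listed as $x_1,\dots,x_j$ so that each vertex after the first is joined by an arc to an earlier one. A \emph{scheme} records $j$ and $x_1$ and, for each later vertex, the index of the earlier vertex, the direction of the arc, and the number $i\in[D]$ of its slot. The number of schemes is at most $M(2ND)^N\leq2^{3\ell^2N}$.

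A scheme and a sequence of $j-1$ steps in $\Sigma$ together determine $x_1,\dots,x_j$. If these vertices are distinct, the prescribed arcs are all present with probability at most $|\Sigma|^{-(j-1)}$. Indeed, distinct slots are independent, and two different arcs cannot occupy one slot. Summing over the step sequences, each scheme contributes at most $1$ to the expected number of connected sets. By Markov's inequality, (ii) fails with probability at most $2^{-\ell^2N}$.

\emph{Property (iii).} Call a set \emph{bad} if it lies in no region. By the same summation, the contribution of a scheme to the expected number of bad connected sets is at most the probability that independent uniform steps make $\{x_1,\dots,x_j\}$ bad.

With such steps, each coordinate of each $x_l-x_1$ is a sum of fewer than $N$ independent centered variables in $[-q/2,q/2]$. By Hoeffding's inequality, this sum exceeds $q^2/16$ in absolute value with probability at most $2e^{-q^2/(128N)}\leq2e^{-8\ell^2}$. The probability that this happens for some vertex and some coordinate of a given block is at most $2\ell Ne^{-8\ell^2}\leq2^{-4\ell^2}$. For a bad set it must happen in all $N$ blocks, and the blocks are independent. So (iii) fails with probability at most $2^{3\ell^2N}2^{-4\ell^2N}=2^{-\ell^2N}$.

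The three failure probabilities sum to less than $1$.
\end{proof}

We now stack the connected sets of this graph on a subset tower over its regions. The number of agents stays below $n$ because the lower levels only record regions, not the connected sets inside them.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part (c)]
Let $\ell=\lceil\lambda\rceil$. If $n$ is below an absolute constant or $b<10+\log\ell$, then (c) follows from (b) for a suitable $C$. Otherwise, let $N$ and $r$ be the largest powers of two with
\[
N\leq\min\Big\{\frac L{\ell^3},\ \frac{4^{b-10}}{\ell^2}\Big\}\qquad\text{and}\qquad r\leq\frac L{6\ell}\,.
\]
Then $N\geq1$. Take the graph and the regions of Lemma~\ref{lem:graph}. We have $2\leq r\leq m\leq8^\ell$.

We build a tower of height $s=\log r+\log N$. Its levels $0,\dots,\log r-1$ are those of the subset tower, so the last of them consists of the pairs in $[m]$. For $0\leq j\leq\log N$, level $\log r+j$ consists of copies of the connected sets with at most $N/2^j$ vertices. Two such sets are adjacent if their union is connected. The parents of a set $U$ on this level are defined as follows.
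\begin{itemize}
\item If $j=0$, fix an index $a(U)$ with $U\subseteq R_{a(U)}$. The parents of $U$ are the pairs containing $a(U)$. Condition~\eqref{eq:tower} holds because any two indices lie in a common pair and all pairs are adjacent.
\item If $j\geq1$, the parents of $U$ are the sets on the level below that contain $U$. For adjacent $U,U'$, the set $U\cup U'$ is a common parent. Any two connected sets that each contain $U$ or $U'$ have a connected union. So~\eqref{eq:tower} holds again.
\end{itemize}
By (ii), the size of the tower is at most
\[
2m^r+(1+\log N)\,2^{4\ell^2N}\leq2\sqrt n+(1+\ell)\,n^{4/\ell}\leq n
\]
for large $n$.

As in (b), let the $\varphi(B)$ for $B\in A_0$ be distinct standard basis vectors multiplied by $\Delta/2$. The top level consists of the singletons $\{x\}$ with $x\in X$. Consider any choice $f(\{x\})=\sum_Bp_x(B)\varphi(B)$, where $p_x$ is a distribution on $\Anc(\{x\})$. Every $B\in\Anc(\{x\})$ contains an index $a$ with $x\in R_a$. Hence, for each $B$ and each $\theta\geq0$, the set $\{x:p_x(B)>\theta\}$ lies in $\bigcup_{a\in B}R_a$ and has at most $r2^{-\ell}|X|\leq|X|/2$ elements. Applying (i) to these sets and integrating over $\theta$ gives
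\[
\sum_{\text{arcs }(x,x')}|p_x(B)-p_{x'}(B)|\geq\frac D{2^8\ell\sqrt N}\sum_{x\in X}p_x(B)\,.
\]
Now sum over $B$. Since there are $D|X|$ arcs, one of them has $\lVert p_x-p_{x'}\rVert_1\geq1/(2^8\ell\sqrt N)$. Its endpoints are adjacent on the top level, and
\[
\lVert f(\{x\})-f(\{x'\})\rVert_1\geq\gamma\Delta\qquad\text{for}\qquad\gamma=\frac1{2^9\ell\sqrt N}\,.
\]
The choice of $N$ ensures $\gamma\geq2^{1-b}$. Lemma~\ref{lem:tower} therefore yields
\[
T\geq b+\log r+\tfrac12\log N-\log\ell-9\,.
\]
Since $\log r\geq\lambda-\log(12\ell)$ and $\frac12\log N\geq\min\{b,\lambda/2\}-\frac32\log\ell-11$, this proves (c).
\end{proof}

\section{Conclusion}

In non-split networks, agents with memory, identifiers, and knowledge of $n$ can achieve the contraction rate $1/2$ in every normed space. Compared with the real line, they lose only $O(\log\log n)$ rounds, whatever the dimension and the norm. For $\varepsilon<\Delta/2$, expression~\eqref{eq:main} gives the worst-case deterministic round complexity up to $O(\log\log\log n)$ rounds.

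Three questions remain open here. The first is whether this last error term can be made constant. The second is whether the round complexity of MidRoots can be reached at the local cost of MidScores. The third concerns Byzantine agents: our algorithms trust the auxiliary data they receive, so the safe-area reduction used in~\cite{MHVG15,FN18} does not directly apply to them.

\begin{thebibliography}{99}\small

\bibitem{AMS26} Z.~B. Aab, D.~Melnyk, and S.~Schmid. New contraction bounds for multidimensional asymptotic consensus in dynamic networks. arXiv:2610.11805, 2026.

\bibitem{BK96} A.~A. Bencz\'ur and D.~R. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. In \emph{STOC}, 1996.

\bibitem{BDKY15} I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin. Disorder, entropy and harmonic functions. \emph{Ann. Probab.} 43, 2015.

\bibitem{CBFN15} B.~Charron-Bost, M.~F\"ugger, and T.~Nowak. Approximate consensus in highly dynamic networks: The role of averaging algorithms. In \emph{ICALP}, 2015.

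\bibitem{CBFN16} B.~Charron-Bost, M.~F\"ugger, and T.~Nowak. Fast, robust, quantizable approximate consensus. In \emph{ICALP}, 2016.

\bibitem{CBFN16c} B.~Charron-Bost, M.~F\"ugger, and T.~Nowak. Multidimensional asymptotic consensus in dynamic networks. arXiv:1611.02496, 2016.

\bibitem{CS09} B.~Charron-Bost and A.~Schiper. The Heard-Of model: Computing in distributed systems with benign faults. \emph{Distrib. Comput.} 22, 2009.

\bibitem{DLPSW86} D.~Dolev, N.~A. Lynch, S.~S. Pinter, E.~W. Stark, and W.~E. Weihl. Reaching approximate agreement in the presence of faults. \emph{J. ACM} 33, 1986.

\bibitem{FN18} M.~F\"ugger and T.~Nowak. Fast multidimensional asymptotic and approximate consensus. In \emph{DISC}, 2018. arXiv:1805.04923.

\bibitem{FNS18} M.~F\"ugger, T.~Nowak, and M.~Schwarz. Tight bounds for asymptotic and approximate consensus. In \emph{PODC}, 2018. arXiv:1705.02898.

\bibitem{FNW20} M.~F\"ugger, T.~Nowak, and K.~Winkler. On the radius of nonsplit graphs and information dissemination in dynamic networks. \emph{Discrete Appl. Math.} 282, 2020. arXiv:1901.06824.

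\bibitem{HKR13} M.~Herlihy, D.~Kozlov, and S.~Rajsbaum. \emph{Distributed Computing Through Combinatorial Topology}. Morgan Kaufmann, 2013.

\bibitem{JL84} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.

\bibitem{KO12} G.~Kindler and R.~O'Donnell. Gaussian noise sensitivity and Fourier tails. In \emph{CCC}, 2012.

\bibitem{Mel26} D.~Melnyk. Faster convergence of multidimensional approximate agreement via smallest enclosing balls. arXiv:2609.01490, 2026.

\bibitem{MHVG15} H.~Mendes, M.~Herlihy, N.~Vaidya, and V.~K. Garg. Multidimensional agreement in Byzantine systems. \emph{Distrib. Comput.} 28, 2015.

\bibitem{PY89} K.~Przes{\l}awski and D.~Yost. Continuity properties of selectors and Michael's theorem. \emph{Michigan Math. J.} 36, 1989.

\bibitem{Sel20} M.~Sellke. Chasing convex bodies optimally. In \emph{SODA}, 2020.

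\end{thebibliography}

\end{document}
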